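# A SELF-REGULAR FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT ALGORITHM WITHOUT CENTERING STEPS: CONSTANT VERSUS GRADUAL BARRIER UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the centering steps can be deleted from the self-regular infeasible interior-point algorithm of Liu and Chen for linear programming. With a constant barrier update, polynomiality is lost: for all large $n$ and every $\theta\ge\exp(-n^{1/10})$, there is a problem with $n$ variables and real data on which the iterates leave the positive orthant before reaching accuracy $\exp(-n^{1/5})$. With an explicit schedule that switches the update on gradually, the same step solves every problem that satisfies the usual assumption on the starting point in $O(n^{3/2}L^2)$ iterations of exact arithmetic, where $L$ is the usual logarithmic accuracy factor.

AMS Mathematics Subject Classification: 65K05, 90C51.
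Key words and phrases: linear programming, infeasible interior-point methods, self-regular proximity, centering steps, lower bound.

## 1. Introduction

Consider the primal-dual pair of linear programs

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

The infeasible interior-point method of Roos [11] follows each feasibility step by a few centering steps. Liu and Chen [7] took the feasibility step from the self-regular proximity $\Phi(v)=\frac12\|v-v^{-1}\|^2$ (see Peng *et al.* [10]). They kept the centering steps and a constant update $\theta$ of order $1/n$, and gave an $O(nL)$ iteration bound.

Roos [12] later removed the centering steps for the classical direction without worsening the bound. Kheirfam and Haghighi [5] did so for a trigonometric kernel. The recent unified method of Lee and Yun [6] still uses centering steps.

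The direction of [7] is a borderline case. Up to a second-order term, it sends $v$ to $v^{-1}$, so it reflects a centering error without reducing it. We prove two results about the algorithm that uses this step alone.

- A constant update that is safe for all problems with $n$ variables, at high accuracy, must be smaller than $\exp(-n^{1/10})$ for large $n$ (Theorem 1). Thus the improvement of [12] has no counterpart for [7], even with a worse polynomial.
- Under the starting assumption of [7], a smoothly increasing update gives a polynomial algorithm in exact arithmetic (Theorem 2).

To our knowledge both results are new. Unlike the lower bound of Allamigeon *et al.* [1], which concerns strong polynomiality, Theorem 1 excludes bounds that are polynomial in $n$ and $L$ together.

Steering a central path by repeated constraints is an idea of Deza *et al.* [2]. Lemma 9 adapts Neishtadt's method of exponentially accurate averaging [8]. See [3] for related results on maps near period doubling, and [9] for smooth switching in adiabatic theory.

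We write $\mathbf 1$ for the all-one vector, $\mathbf e_i$ for unit vectors and $\|\cdot\|$ for the Euclidean norm. Products and functions of vectors are componentwise. The constant $C$, which may change from line to line, and the constants in $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise.

## 2. The statement of the algorithm

As in [7], we assume that $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solution. Put $r_b^0=b-\zeta A\mathbf 1$, $r_c^0=c-\zeta\mathbf 1$ and

$$L=1+\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon},$$

where $\varepsilon$ is small enough that $L\ge1$. A pair $(x,s)$ is *at level* $\nu$ if $b-Ax=\nu r_b^0$ and $c-A^Ty-s=\nu r_c^0$ for some $y$. With $\mu=\nu\zeta^2$, the feasibility step of [7] solves

$$A\Delta x=\theta\nu r_b^0,\quad A^T\Delta y+\Delta s=\theta\nu r_c^0,\quad s\Delta x+x\Delta s=\mu^2(xs)^{-1}-xs. \tag{1}$$

```
Input: accuracy ε > 0; updates θ_0, θ_1, ... in (0,1).
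x := ζ1;  y := 0;  s := ζ1;  ν := 1;  k := 0;
while max{xᵀs, ‖b − Ax‖, ‖c − Aᵀy − s‖} ≥ ε do
    solve (1) with θ = θ_k;
    (x,y,s) := (x,y,s) + (Δx,Δy,Δs);
    ν := (1 − θ_k)ν;  k := k + 1;
end
```
Figure 1: The algorithm without centering steps

The algorithm *breaks down* if a component of $x$ or $s$ becomes nonpositive. Dividing $b$ and $c$ by $\zeta$, we may take $\zeta=1$ in the analysis. Write

$$\nu=e^{-\tau},\qquad 1-\theta=e^{-\vartheta},\qquad z=\log(xs/\nu)=\log v^2.$$

For each $\tau\ge0$ there is a unique positive pair $(\bar x,\bar s)$ at level $\nu$ with $\bar x\bar s=\nu\mathbf 1$, called the center [11]. A dot denotes $d/d\tau$. Define

$$u=-\dot{\bar x}/\bar x,\qquad \tilde u=-\dot{\bar s}/\bar s=\mathbf 1-u,\qquad \kappa=\|u\|+\|\tilde u\|\ge\sqrt n.$$

Let $P$ be the orthogonal projection onto $\bar x^{-1}\ker A$, and let $Q=I-P$. The pair $(\bar x(\mathbf 1+\alpha),\bar s(\mathbf 1+\beta))$ is at level $(1+h)\nu$ exactly when

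$$Q\alpha=hQu,\qquad P\beta=hP\tilde u. \tag{2}$$

We need three general lemmas. In the first two, $c_0>0$ denotes a small absolute constant.

**Lemma 1.** (i) *For $z,\phi,\psi\in\mathbb C^n$ of norm less than $c_0$, the system*

$$Q\alpha=Q\phi,\quad P\beta=P\psi,\quad(\mathbf 1+\alpha)(\mathbf 1+\beta)=e^z$$

*has a holomorphic solution of norm $O(\|z\|+\|\phi\|+\|\psi\|)$. For real data this solution is real, and it is the only one with $\alpha,\beta>-\mathbf 1$.*

(ii) *If $\|\alpha\|+\|\beta\|\le\frac12$, then for all $z,\phi,\psi$ the system*

$$Q\Delta\alpha=Q\phi,\quad P\Delta\beta=P\psi,\quad(\mathbf 1+\beta)\Delta\alpha+(\mathbf 1+\alpha)\Delta\beta=z$$

*has a unique solution, which obeys the same bound.*

*Proof.* Put $\alpha=Q\phi+Pt$ and $\beta=P\psi+Qt$. The first system becomes $t=e^z-\mathbf 1-Q\phi-P\psi-\alpha\beta$. The right side is a contraction of a small ball, since $\|\alpha\beta\|\le\|\alpha\|\|\beta\|$.

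For two real solutions above $-\mathbf 1$, the differences of the $\alpha$'s and of the $\beta$'s are orthogonal. In each component they have opposite signs or both vanish, so they are zero.

For (ii), the same substitution leads to the operator $t\mapsto t+\beta Pt+\alpha Qt$, whose inverse has norm at most 2. □

**Lemma 2.** *Fix $\bar\tau\ge0$ and $\kappa=\kappa(\bar\tau)$. On the complex domain $\|z\|+\kappa|\tau-\bar\tau|+\kappa|\vartheta|<c_0$ there is a holomorphic function $\mathcal E$ with*

$$\|\mathcal E\|\le C(\|z\|+\kappa|\vartheta|)^2,\qquad\|\partial_z\mathcal E\|\le C(\|z\|+\kappa|\vartheta|)$$

*such that, for real arguments, the step (1) keeps the pair positive and gives*

$$z^+=-z+\vartheta\mathbf 1+\mathcal E(z,\tau,\vartheta).$$

*Moreover, $\|\dot u\|\le C\kappa^2$.*

*Proof.* Scale by the center at $\bar\tau$ and put $h=e^{\bar\tau-\tau}-1$. The current pair solves (2) and $(\mathbf 1+\alpha)(\mathbf 1+\beta)=(1+h)e^z$. The step solves $Q\Delta\alpha=-\theta(1+h)Qu$, $P\Delta\beta=-\theta(1+h)P\tilde u$ and

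$$(\mathbf 1+\beta)\Delta\alpha+(\mathbf 1+\alpha)\Delta\beta=-2(1+h)\sinh z. \tag{3}$$

By Lemma 1, $\alpha$ and $\beta$ are small, and $\Delta\alpha,\Delta\beta$ are holomorphic with norm $O(\|z\|+\kappa|\vartheta|)$. Equation (3) implies

$$z^+=-z+\vartheta\mathbf 1+\log\Big(\mathbf 1+\frac{e^z\Delta\alpha\Delta\beta}{1+h}\Big). \tag{4}$$

This defines and bounds $\mathcal E$. After decreasing $c_0$, Cauchy's estimate bounds $\partial_z\mathcal E$. Applied to $\log(\mathbf 1+\alpha)$ as a function of $\tau$ at $z=0$, it also bounds $\dot u$. □

**Lemma 3.** *One has $\kappa\le9n$, and $\int_0^T\kappa\,d\tau\le4\sqrt n\,T$ for $T\ge1$.*

*Proof.* The pair $\hat x=(1-\nu)x^*+\nu\mathbf 1$, $\hat s=(1-\nu)s^*+\nu\mathbf 1$ is at level $\nu$. So $\bar x-\hat x\in\ker A$ and $\bar s-\hat s\perp\ker A$. This gives the familiar bound (compare [4])

$$\nu\mathbf 1^T(\bar x+\bar s)\le\hat s^T\bar x+\hat x^T\bar s=n\nu+\hat x^T\hat s\le2n\nu.$$

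Hence $W=(\mathbf 1-s^*)^T\bar x+(\mathbf 1-x^*)^T\bar s$ satisfies $0\le W\le2n$ and $|\dot W|\le2n\kappa$.

The derivatives of $\bar x-\hat x$ and $\bar s-\hat s$ are also orthogonal, which gives $u^T\tilde u=-\dot W-\nu(\mathbf 1-x^*)^T(\mathbf 1-s^*)$. Therefore

$$\tfrac12\kappa^2\le\|u\|^2+\|\tilde u\|^2=n-2u^T\tilde u\le3n+2\dot W.$$

It follows that $\kappa\le9n$ and $\int_0^T\kappa^2\le6nT+8n$. Now apply the Cauchy–Schwarz inequality. □

## 3. Analysis of the feasibility step for a constant update

In this section $\theta_k=\theta$ is constant and sufficiently small, and $\ell=\log(1/\theta)$. The initial value $z=0$ differs from the equilibrium $\vartheta\mathbf 1/2$ of the reflection in Lemma 2, so it starts an oscillation of size $\theta$. We build blocks of constraints that amplify this oscillation to about $\sqrt\theta/\ell$. Together, the blocks then drive one further variable $x_0$ to a breakdown.

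**3.1. A planar system.** For $S>0$ put

$$J_\pm(S)=\tfrac12\Big(\arctan S\pm\frac S{1+S^2}\Big).$$

Then $J_-'(S)=S^2/(1+S^2)^2$, so $0<J_-(S)\le S^3/3$. For a positive function $S(\tau)$, consider the linear system in $\mathbf y=(t_1,\eta)$ given by

$$\dot t_1=2F,\qquad\dot\eta=2J_+F,\qquad F=\frac{J_-t_1-\eta}{J_+-J_-}. \tag{5}$$

If $S$ is constant, then $\dot F=-2F$. For $S=1$ the transition matrix over time $\tau$ is therefore $\Pi+e^{-2\tau}(I-\Pi)$, where

$$\Pi\mathbf y=2\big(J_+(1)t_1-\eta\big)\mathbf v,\qquad\mathbf v=(1,J_-(1)),\qquad\Pi^2=\Pi.$$

Suppose that $S$ takes values in a compact subinterval of $(0,\infty)$. The coefficients of (5) then differ from those for $S=1$ by $O(|S-1|)$. By Gronwall's inequality, wherever $S-1$ is integrable, the forward transition matrices are bounded. They also depend continuously on $S-1\in L^1$, uniformly in the endpoints. Variation of constants for $(I-\Pi)\mathbf y$ gives

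$$\int_{\tau'}^{\tau''}|F|\le C\Big(\|(I-\Pi)\mathbf y(\tau')\|+\sup\|\mathbf y\|\int_{\tau'}^{\tau''}|S-1|\Big). \tag{6}$$

The constants in this paragraph depend on the subinterval.

Call $f$ *admissible* if it is positive on $[0,\infty)$, satisfies $f(0)=1$, and is a constant plus a finite linear combination of functions $\rho\mapsto(1+b_i\rho)^{-1}$ with $b_i>0$.

**Lemma 4.** (i) *There are an admissible $f$ with $f(\infty)=1$ and a number $\Lambda<-2$ such that, for $S=f(e^\tau)$, the transition matrix of (5) from $-\tau$ to $\tau$ is $\Lambda\Pi+O(e^{-\tau/2})$.*

(ii) *For every $\delta_0>0$ there are an admissible $f_*$ and a number $G_0\ge1/\delta_0$ with the following properties. The function $(1+\rho)f_*(\rho)$ lies between two positive constants. For $S=f_*(e^\tau)$ and the solution with $\mathbf y(-\infty)=\mathbf v$, the function $F_*=-F/G_0$ satisfies*

$$\int_{-\infty}^0(|F_*|+F_*^2)\le\delta_0,\qquad e^{-\tau}\le F_*(\tau)\le2e^{-\tau}\quad(\tau\ge0).$$

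*Proof.* Let $S$ be positive and continuous, equal to 1 near $-\infty$, and equal to 1 or to $\delta e^{-\tau}$ near $+\infty$. We first show that some admissible $f$ makes $\sup e^{|\tau|}|S-f(e^\tau)|$ as small as we wish.

Put $\rho=e^\tau$ and $r=1/(1+\rho)$. In the two cases, $(S-1)/(r(1-r))$ and $(S-r)/(r(1-r))$, respectively, are continuous on $0\le r\le1$. Weierstrass' theorem gives an approximation of $S$ by a polynomial in $r$, of degree $d$ say. Multiply it by $\prod_{i=1}^d(1+\rho)/(1+b_i\rho)$, where the $b_i$ are distinct, close to 1, and have product 1. This preserves the approximation and makes the poles simple.

(i) Suppose that $S-1=O(e^{-|\tau|})$, and let $U$ be the transition matrix. The derivative of $\Pi U(\tau,-\tau)\Pi$ is $O(e^{-\tau})$, so this matrix converges to some $\Lambda\Pi$. Both $U(\tau,\tau/2)$ and $U(-\tau/2,-\tau)$ equal $\Pi+O(e^{-\tau/2})$. This proves the expansion.

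For $S=\delta$ on $[0,1]$ and $S=1$ elsewhere, direct integration gives

$$\Lambda=1+2(1-e^{-2})\frac{(J_-(\delta)-J_-(1))(J_+(1)-J_+(\delta))}{J_+(\delta)-J_-(\delta)}.$$

This tends to $-\infty$ as $\delta\to0$. Fix $\delta$ with $\Lambda<-3$. Approximate $S$ in $L^1$ by a continuous function, and then by an admissible one.

(ii) Suppose that $\frac12\le Se^\tau/\delta\le2$ for $\tau\ge0$, with $\delta\le1$. The variables $\hat t=\delta t_1$ and $\hat\eta=e^{2\tau}\eta$ satisfy

$$\begin{aligned}\tfrac12\,\dot{\hat t}&=\delta F=O(\delta^2e^{-2\tau})\,\hat t-\delta S^{-1}(1+S^2)e^{-2\tau}\hat\eta,\\ \dot{\hat\eta}&=2e^{2\tau}J_-(F+t_1)=O(\delta^2e^{-\tau})(|\hat t|+|\hat\eta|).\end{aligned} \tag{7}$$

All coefficients are $O(e^{-\tau})$. So, for bounded initial values, the solution is bounded and $\hat\eta=\hat\eta(0)+O(\delta^2)$.

Fix a small $\delta$ and put $G_0=2J_-(1)/(3\delta)$. The bounds for $\tau\ge0$ hold if $\mathbf y(0)$ is close to $\mathbf v$ and $Se^\tau/\delta$ is uniformly close to 1.

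Now let $S=1$ for $\tau\le-\delta'$, let $S=\delta e^{-\tau}$ for $\tau\ge0$, and interpolate linearly. As $\delta'\to0$, we have $\mathbf y(0)\to\mathbf v$, the function $F$ stays bounded, and $\int_{-\infty}^0|F|\to0$ by (6). Fix a small $\delta'$ and take a close admissible approximation. □

We fix $f$, then a small $\delta_0$ specified in the proof of Lemma 6, and then $f_*$. None of them depends on $\theta$.

**3.2. The problem and its central path.** Let $N$ be the largest even integer with $\Lambda^N\le\theta^{-1/2}/\ell$, so that $N=O(\ell)$. Put

$$p=\log^2\ell,\qquad T=(N+1)p,\qquad q=\lceil\ell^4\rceil,\qquad G=\vartheta G_0\Lambda^N/4,$$

$$E(\tau)=\min\{1,e^{T-\tau}\},\qquad g(\tau)=|\Lambda|^{\min\{\tau,T\}/p},\qquad H=Eg/g(T).$$

Then

$$G\asymp\theta g(T)\asymp\sqrt\theta/\ell,\qquad\int_0^\infty H\le Cp.$$

With $\rho=e^\tau-1$, define

$$S_0(\tau)=f_*(\rho e^{-T})+\sum_{i=1}^N\big(f(\rho e^{-ip})-1\big).$$

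Up to a factor $1+O(e^{-p/2})$, this function equals

$$1\ \text{ on }[0,\tfrac p2],\qquad f(e^{\tau-ip})\ \text{ for }|\tau-ip|\le\tfrac p2\ \ (1\le i\le N),\qquad f_*(e^{\tau-T})\ \text{ for }\tau\ge T-\tfrac p2. \tag{8}$$

Also $S_0\asymp E$ and $|\dot S_0|\le CE$. Splitting each partial fraction into $q$ equal parts, we obtain

$$S_0=\sum_{j\in\mathcal J}\gamma_jr_j,\qquad r_j=\frac1{1+b_j\rho}.$$

Here $|\mathcal J|=O(\ell^5)$, $0<b_j\le1$, $r_j\le CE$, $\sum\gamma_j=1$ and $\sum\gamma_j^2=O(\ell^{-3})$.

A *block* has the nonnegative variables $x_1,x_+,x_-$ and $x_j$ $(j\in\mathcal J)$, and the constraints

$$x_+-x_-=\sqrt2\,(x_1+ax_0),\qquad x_j+\gamma_j(x_++x_-)=b_j\quad(j\in\mathcal J).$$

The problem $LP(\lambda)$ consists of $q$ copies of the block, which share the variable $x_0\ge0$. The coupling coefficient is

$$a=\frac{\lambda\sqrt\theta}{qG},\qquad0\le\lambda\le10.$$

The objective is $x_0$ plus the sum of the $q$ variables $x_1$.

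The constraint matrix has full row rank. An optimal pair is given by $s^*=c$, $x_j^*=b_j$ for $j\in\mathcal J$, and all other primal variables zero. Thus $\zeta=1$ is valid.

By symmetry, all blocks have the same iterates. At every level, the dual constraints then reduce to

$$s_++s_-=2\sum_j\gamma_js_j,\qquad s_1-1=\frac{s_--s_+}{\sqrt2},\qquad s_0-1=qa(s_1-1). \tag{9}$$

**Lemma 5.** *The center does not depend on $\lambda$. It has $\bar s_0=\bar s_1=1$, $\bar s_+=\bar s_-=S=S_0(1+O(\ell^{-3}))$ and $\bar s_j\asymp r_j$. Moreover, $\|u\|_\infty\le C$.*

*Proof.* Take $s_0=s_1=1$, $s_\pm=S$ and $x=\nu/s$. The primal constraints at level $\nu$ hold if

$$s_j=\frac{r_j}{1-2\gamma_jr_j(1/S-1)}.$$

Then (9) reduces to $S=\Psi(S,\tau):=\sum\gamma_js_j$. Note that $|\dot r_j|\le r_j$. For $S_0/2\le S\le2S_0$, each of $\Psi-S_0$, $S\partial_S\Psi$ and $\partial_\tau(\Psi-S_0)$ is $O(E\sum\gamma_j^2)=O(\ell^{-3}E)$. The intermediate value theorem gives $S$. Implicit differentiation gives $|\dot S|\le CS$, and hence $|\dot s_j|\le Cs_j$. □

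**3.3. Growth of the oscillation.** For the rest of Section 3, the symbols $P,Q,u,\tilde u,\kappa$ refer to a single block with $x_0$ deleted. Thus $\kappa\le C\ell^{5/2}$. Put $\mathbf e_2=(\mathbf e_+-\mathbf e_-)/\sqrt2$ and $V=\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$. Let $t(\tau)$ solve

$$\dot t=-2(u\,Qt+\tilde u\,Pt),\qquad t(0)=-\vartheta\mathbf 1/2. \tag{10}$$

Let $U$ be the transition matrix of (10), and put $\mathcal F=S\,\mathbf e_2^TQt/G$.

**Lemma 6.** *For $0\le\tau'\le\tau\le T+3\ell$ one has $\|U(\tau,\tau')\|\le Cg(\tau)/g(\tau')$. The components of $t(\tau)$ in $V$ and $V^\perp$ have norms $O(\theta g)$ and $O(\theta\ell^{5/2})$, respectively. Moreover, $|\mathcal F|\le CH$ and*

$$\int_0^T(|\mathcal F|+\mathcal F^2)\le10^{-6},\qquad0.99E\le\mathcal F\le2.01E\quad(\tau\ge T). \tag{11}$$

*Proof.* The range of $P$ is spanned by $\mathbf e_1+S\mathbf e_2$ and $\mathbf e_++\mathbf e_--2\sum_j\gamma_j(\bar s_j/S)\mathbf e_j$. Since $u_+=u_-$, the system (10) preserves $V$ and $V^\perp$.

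On $V^\perp$, replace $P$ by the projection onto $\mathbf e_++\mathbf e_-$. The system becomes diagonal, with solutions proportional to $S^2$ and $\bar x_j^2$. Its forward transition matrices are bounded, because $S\asymp E$ and $\bar x_j\asymp b_j+(1-b_j)\nu$ are comparable to nonincreasing functions. The replacement changes the coefficients by $O(\ell^{-3/2})$ over a time $O(\ell p)$. Hence $U$ is bounded on $V^\perp$.

On $V$, write $t=t_1\mathbf e_1+t_2\mathbf e_2$ and $B=\mathbf e_2^TQt=(t_2-St_1)/(1+S^2)$. Then (10) reads

$$\dot t_1=2SB,\qquad\dot t_2=-2B+2(\dot S/S)(t_2-2B).$$

It follows that $(1+S^2)(\dot B+2B)=\dot S(t_1-2B/S)$. Therefore $F=SB$ and $\eta=J_-t_1-S^2B/(1+S^2)$ satisfy (5). The norms of $(t_1,t_2)$ and $(t_1,\eta/E^2)$ are uniformly equivalent.

By (8) and Lemmas 4 and 5, the transition matrix of (5) is $\Pi+O(p\ell^{-3})$ across $[0,p/2]$. Across each of the next $N$ intervals it is $\Lambda(\Pi+O(p\ell^{-3}))$. Since $\Pi^2=\Pi$, a product of at most $N+1$ matrices of the form $\Pi+O(p\ell^{-3})$ equals $\Pi+O(p\ell^{-2})$. Together with (7), shifted to start at $T$, this proves the bounds on $U$, $t$ and $|\mathcal F|$. As $\Pi\mathbf y(0)=-\vartheta\mathbf v/4$, it also gives

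$$\mathbf y(T-p/2)=-\tfrac14\vartheta\Lambda^N\big(\mathbf v+O(p\ell^{-2})\big).$$

For $\tau\ge T$, the relative error $O(\ell^{-3})$ in $S$ changes the coefficients of (7) by $O(\ell^{-3}E)$. Thus

$$\mathcal F(\tau)=F_*(\tau-T)+O(p\ell^{-2}E)\qquad(\tau\ge T-p/2).$$

On $[0,T-p/2]$, apply (6) to each interval of (8) and sum the geometric series. Both $\int|F|$ and $\sup|F|$ are at most $C_f\vartheta\Lambda^N$, where $C_f$ depends only on $f$. The corresponding quantities for $\mathcal F$ are at most $4C_f\delta_0$. So (11) holds if $\delta_0$ is small in terms of $f$. □

**3.4. Effect of two feasibility steps.** Let $\tau_k=k\vartheta$, and write $E_k,g_k,H_k$ for the values at $\tau_k$. Let $K$ be the least even integer with $\tau_K\ge T+2\ell$. Then $K\theta=O(\ell p)$ and $E_K\le\theta^2$. For the iterates of $LP(\lambda)$ define

$$X_k=x_0^k/\nu_k,\qquad\omega_k=X_ks_0^k-1,\qquad Y_k=aE_k(X_k-1).$$

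In Lemmas 7 and 8 we assume that the iterates are positive up to index $K+1$, and that

$$\lambda E_k\omega_k\le3\sqrt\theta\qquad(k\le K,\ k\text{ even}), \tag{H1}$$

$$|Y_k|\le\ell^{-3/2}\theta g_k\qquad(k\le K+1), \tag{H2}$$

$$\sum_{k<K,\ k\text{ even}}|Y_{k+2}-Y_k|\le\ell^{-3}. \tag{H3}$$

**Lemma 7.** *For even $k\le K$,*

$$|s_0^k-1|\le C\lambda\sqrt\theta H_k,\qquad s_0^{k+1}-s_0^k=2\lambda\sqrt\theta\big(\mathcal F(\tau_k)+O(\ell^{-1/3}H_k)\big). \tag{12}$$

*For even $k<K$,*

$$|s_0^{k+2}-s_0^k|\le C\theta\ell^{-1}H_k+C\lambda^2\ell^{-2}E_k^2|X_{k+2}-X_k|. \tag{13}$$

*Proof.* Let $t^k=z^k-\vartheta\mathbf 1/2$, restricted to one block. We show by induction on even $k$ that

$$\|t^k-t(\tau_k)\|\le\ell^{-1/3}\theta g_k. \tag{14}$$

For $k=0$ the left side vanishes. Assume (14) up to $k$, and put $R_k=\theta(g_k+\ell^{5/2})$.

Scale the block iterates of index $k+i$, for $i=0,1,2$, by the center at $\tau_k$. With $h_i=(1-\theta)^i-1$, they satisfy

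$$Q\alpha_i=h_iQu+\chi_i,\quad P\beta_i=h_iP\tilde u,\quad\chi_i=-(1-\theta)^ia(X_{k+i}-1)Q\mathbf e_1.$$

Since $\|Q\mathbf e_1\|\le S$, we have $\|\chi_i\|\le C|Y_{k+i}|$. By Lemma 1, (3) and (4), all $\alpha_i$, $\beta_i$ and $z^{k+i}$ are $O(R_k)$. Also

$$t^{k+i+1}=-t^{k+i}+\Delta\alpha_i\Delta\beta_i+O(R_k^3),\qquad\Delta\alpha_i+\Delta\beta_i=-\theta\mathbf 1-2t^{k+i}+O(R_k^2).$$

Put $\phi=2Pt^k-\chi_1+\chi_0$, $\psi=2Qt^k+\chi_1-\chi_0$ and $D=\chi_2-\chi_0$. Applying $P$ and $Q$ to the last equation gives, up to $O(R_k^2)$,

$$\begin{aligned}\Delta\alpha_0&=-\theta u-\phi,&\Delta\beta_0&=-\theta\tilde u-\psi,\\ \Delta\alpha_1&=-\theta u+\phi+D,\qquad&\Delta\beta_1&=-\theta\tilde u+\psi-D.\end{aligned} \tag{15}$$

The terms $\phi\psi$ and $\theta^2u\tilde u$ cancel between the two steps. Using $\|u\|_\infty\le C$, (H2) and $\|D\|\le C(|Y_{k+2}-Y_k|+R_k^2)$, we obtain

$$t^{k+2}=t^k-4\theta(u\,Qt^k+\tilde u\,Pt^k)+O(\epsilon_k),$$

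where

$$\epsilon_k=R_k^3+R_k|Y_{k+2}-Y_k|+\ell^{-3/2}\theta^2g_k.$$

The coefficients of (10) have derivative $O(\kappa^2)$, by Lemma 2 and $\|\dot P\|\le2\|u\|_\infty$. Therefore $t^{k+2}=U(\tau_{k+2},\tau_k)t^k+O(\epsilon_k)$.

We have $R_i^3\le C\ell^{-2}\theta^2g_i$ and $R_i\le2\ell^{5/2}\theta g_i$. Lemma 6 and (H3) now give

$$\frac{\|t^{k+2}-t(\tau_{k+2})\|}{\theta g_{k+2}}\le C\sum_{i\le k,\ i\text{ even}}\frac{\epsilon_i}{\theta g_i}\le C\big(K\theta\ell^{-3/2}+\ell^{-1/2}\big)\le\ell^{-1/3}.$$

This proves (14).

By (9), $s_0^{k+i}-1=-qaS\,\mathbf e_2^T\beta_i$. Lemma 6 and (14) give $\mathbf e_2^T\beta_0=\mathbf e_2^T(Qz^k-\chi_0)+O(R_k^2)=O(\theta g_k)$. This is the first part of (12). The second part follows from the first line of (15), since $\mathbf e_2^T\tilde u=0$. That line involves one step only, so it is valid for $k=K$ too.

Adding the two lines of (15) gives

$$|s_0^{k+2}-s_0^k|\le CqaE_k\big(R_k^2+aE_k|X_{k+2}-X_k|\big).$$

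Since $R_k^2\le C\theta^2g_kg(T)$ and $qa^2\le C\lambda^2\ell^{-2}$, this yields (13). □

**3.5. Bounds for $x_0$ and $s_0$.**

**Lemma 8.** *Under the assumptions of Section 3.4, $\lambda<10$ and all inequalities in (H1)–(H3) are strict.*

*Proof.* For even $k$, write $X=X_k$, $s=s_0^k$, $w=Xs=1+\omega$ and $\Omega=\omega/\sqrt\theta$, and drop the index of $E$ and $H$. One or two primes denote the values at $k+1$ or $k+2$. Put $d=s'-s$ and $\sigma=s''-s$.

*The two-step identity.* The last equation of (1) gives

$$(1-\theta)s^2XX'=1-X^2sd, \tag{16}$$

and likewise $(1-\theta)s'^2X'X''=1+X'^2s'(d-\sigma)$. Combining these with $w''-w=s''(X''-X)+\sigma X$, we get

$$w''-w=d\,\Gamma+\sigma\Big(X-\frac{X's''}{(1-\theta)s'}\Big),\qquad\Gamma=\frac{s''\big[(X-X')(w-w')+\theta XX'(s+s')\big]}{(1-\theta)X's'^2}.$$

Suppose that $\Omega\ge-1/200$; we verify this inductively below. By (H1), $\lambda Ew\le C$. By (12), the numbers $s,s',s''$ are $1+O(\sqrt\theta)$, and $w|d|\le C\sqrt\theta$. So (16) gives $X'=1/w+O(\sqrt\theta)$, and the coefficient of $\sigma$ above is $O(|\omega|+\sqrt\theta)$.

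Substitute $|X''-X|\le2(|w''-w|+|\sigma|X)$ into (13) and absorb the term in $\sigma$. The result is

$$|\sigma|\le C\theta\ell^{-1}H+C\ell^{-2}|w''-w|/w. \tag{17}$$

Consequently,

$$w''-w=(1+O(\ell^{-2}))\,d\,\Gamma+O\big(\theta\ell^{-1}H(|\omega|+\sqrt\theta)\big). \tag{18}$$

If $|\omega|\le\theta^{1/4}$, then (16) gives $w-w'=2\omega+O(\theta+\omega^2)$ and $X-X'=2\omega+d+O(\theta+\omega^2)$. Hence

$$\Gamma=2\theta+4\omega^2+2\omega d+O\big(\theta^{1/4}(\theta+\omega^2)\big). \tag{19}$$

If $\omega\ge\theta^{1/4}$, then $X-X'$ and $w-w'$ are at least $(1-o(1))\omega$, while $0<X'\le1+o(1)$. In this case $\Gamma\ge(1-o(1))\omega^2$.

*The range $\tau_k<T$.* While $|\Omega|\le1/200$, equations (12), (18) and (19) give

$$|\Omega''-\Omega|\le801\,\theta(|\mathcal F|+\mathcal F^2)+C\theta\ell^{-1/3}H\le C\theta H. \tag{20}$$

We sum from $\Omega_0=0$. As $\dot{\mathcal F}$ is bounded, the Riemann sums differ from the integrals by $o(1)$. By (11),

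$$|\Omega|\le\min\{10^{-3},\,CpH\} \tag{21}$$

up to and including the first even index with $\tau_k\ge T$.

*The range $\tau_k\ge T$.* Here (11) and (12) give $1.9\lambda\sqrt\theta E\le d\le5\lambda\sqrt\theta E$. While $\Omega\ge-1/200$, we have $2\omega d\ge-\theta/2$, and so $\Gamma\ge\frac34(\theta+\omega^2)$ in both cases above. Thus

$$\Omega''-\Omega\ge\theta E\big(\lambda(1+\Omega^2)-C\ell^{-1}(1+|\Omega|)\big). \tag{22}$$

It follows that $\min\{\Omega,0\}$ decreases by $O(1/\ell)$ in total. So $\Omega\ge-1/200$ persists up to $K$.

*Proof that $\lambda<10$.* If $\lambda=10$, then (22) gives $\Omega''-\Omega\ge9\theta E$. At the first even index with $\tau_k\ge T+1$ we get $\Omega\ge2$ and $E\ge1/3$. This contradicts (H1).

*Strictness of (H1).* Suppose that $\lambda E\Omega=3$. Then $\Omega\ge0.3$, so $\tau_k\ge T$ by (21). If $k<K$, then (22) gives $\Omega''\ge(1+3\theta-O(\theta/\ell))\Omega$. Since $E''=(1-\theta)^2E$, this violates (H1) at $k+2$. If $k=K$, then

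$$X^2sd\ge\omega^2\lambda\sqrt\theta E=\frac{9\theta^{3/2}}{\lambda E}>1.$$

By (16), $X'<0$, contrary to our assumption.

*Strictness of (H2).* By (12) and (16),

$$|X-1|+|X'-1|\le C\big(|\omega|+\theta+\lambda\sqrt\theta Hw\big).$$

Use (21) before $T$ and (H1) afterwards. In both ranges, $\lambda E$ times this expression is at most $Cp\sqrt\theta\,g_k/g(T)$. Hence $|Y_k|+|Y_{k+1}|\le Cp\ell^{-2}\theta g_k$.

*Strictness of (H3).* Both (20) and (22) imply $w''-w\ge-C\theta\ell^{-1}Hw$. By (17), a bound of the same form holds for $X''-X$. Since $aEw\le C\ell^{-3}$,

$$Y_{k+2}-Y_k\ge-C\theta\ell^{-4}H-2\theta|Y_k|.$$

Also $Y_0=0$, and $|Y_k|\le\sqrt\theta$ by (H2). So the negative increments, and hence all the increments, have absolute sum $O(p\ell^{-4})$. This is less than $\ell^{-3}$. □

## 4. Analysis of the feasibility step for a gradual update

We return to an arbitrary problem. Fix a small absolute constant $c_1>0$, and then a large absolute constant $C_1$. Put

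$$M=\lceil C_1\sqrt nL\rceil,\qquad\tau(\xi)=\frac{c_1}n\log\frac{1+e^{\xi/M-M}}{1+e^{-M}},\qquad\theta_k=1-e^{\tau(k)-\tau(k+1)}. \tag{23}$$

The updates start exponentially small and increase to a limit of order $1/(n^{3/2}L)$. Write $\vartheta(\xi)=\tau(\xi+1)-\tau(\xi)$, $\tau_k=\tau(k)$, $\vartheta_k=\vartheta(k)$ and $\delta_k=\kappa(\tau_k)\vartheta_k$. By Lemma 3, $\delta_k\le9c_1/M$ and $\delta_0\le Ce^{-M}$.

The next lemma constructs a sequence that satisfies the recursion of Lemma 2 up to an exponentially small error.

**Lemma 9.** *There are real vectors $Z_k$ with $\|Z_k\|\le C\delta_k$ and*

$$\|Z_{k+1}+Z_k-\vartheta_k\mathbf 1-\mathcal E(Z_k,\tau_k,\vartheta_k)\|\le C\delta_k2^{-M/3}.$$

*Proof.* Fix $k$, and take $\mathcal E$ from Lemma 2 with $\bar\tau=\tau_k$. We have

$$\tau'(\xi)=\frac{c_1}{nM(1+e^{M-\xi/M})}.$$

For complex $\xi$ with $|\xi-k|\le M+1$, the exponential has positive real part, so $|\tau'(\xi)|\asymp\vartheta_k$. On the disc $|\xi-k|\le M$ we therefore have

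$$\kappa(\tau_k)|\tau(\xi)-\tau_k|\le Cc_1,\qquad\kappa(\tau_k)|\vartheta(\xi)|\le C\delta_k.$$

For small $c_1$, Lemma 2 applies on this disc. Starting from $Z^0=0$, define

$$D^j(\xi)=Z^j(\xi+1)+Z^j(\xi)-\vartheta(\xi)\mathbf 1-\mathcal E\big(Z^j(\xi),\tau(\xi),\vartheta(\xi)\big),\qquad Z^{j+1}=Z^j-\tfrac12D^j.$$

Then

$$D^{j+1}(\xi)=\tfrac12\big(D^j(\xi)-D^j(\xi+1)\big)-\big[\mathcal E(Z^{j+1},\tau,\vartheta)-\mathcal E(Z^j,\tau,\vartheta)\big](\xi).$$

Let $m_j$ be the maximum of $\|D^j\|$ on $|\xi-k|\le M-3j$. We have $m_0\le C\delta_k$. We claim that $m_j\le2^{-j}m_0$ for $j\le J=\lfloor M/3\rfloor$.

If this holds up to $j$, then $\|Z^j\|$ and $\|Z^{j+1}\|$ are at most $m_0$ on the $j$th disc. For $\xi$ in the next disc, the segment $[\xi,\xi+1]$ has distance at least 2 from the boundary of the $j$th. Cauchy's estimate and Lemma 2 give

$$m_{j+1}\le\tfrac14m_j+C\delta_km_j\le\tfrac12m_j,$$

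which proves the claim.

At nonnegative integers, the recursion uses only real values of $\mathcal E$. These describe the actual step, and by the uniqueness in Lemma 1 they do not depend on $\bar\tau$. So the constructions at $k$ and at $k+1$ give the same value of $Z^J(k+1)$. Take $Z_k=Z^J(k)$. □

## 5. Iteration bounds

**Theorem 1.** *Let $n$ be sufficiently large and let $\varepsilon\le\exp(-n^{1/5})$. For every $\theta\in[\exp(-n^{1/10}),1)$ there is a problem with $n$ variables, real data in $[-2,2]$ and $\|x^*+s^*\|_\infty\le1$, on which the algorithm of Figure 1 with $\zeta=1$ and $\theta_k\equiv\theta$ breaks down before it stops.*

*Hence, for such $n$ and $\varepsilon$, a constant update that avoids breakdown on all these problems needs at least $\frac12\exp(n^{1/10})$ iterations to halve a nonzero residual.*

*Proof.* If $\theta\ge2/(1+\sqrt{n-1})$, minimize $\mathbf 1^Tx$ subject to $x\ge0$ and

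$$x_1+(n-1)^{-1/2}(x_2+\dots+x_n)=0.$$

Here $x^*=0$ and $s^*=\mathbf 1$. The first step gives $x_1=1-\theta(1+\sqrt{n-1})/2\le0$.

Otherwise $\theta$ is small enough for Section 3, and we use a shooting argument. Suppose that, for every $\lambda\in[0,10]$, the iterates of $LP(\lambda)$ are positive up to index $K+1$. Then they depend continuously on $\lambda$.

The set of $\lambda$ for which (H1)–(H3) hold is closed and contains 0. By Lemma 8, it is open in $[0,10]$ and does not contain 10. This is impossible, so some $LP(\lambda)$ breaks down within $K+1$ steps.

This problem has $O(\ell^9)$ variables, and $\ell\le n^{1/10}$. Add variables with cost 1 and zero columns until there are $n$ variables. They do not affect the others. For $k\le K$ the dual residual has norm at least $\nu_K>e^{-\ell^2}\ge\varepsilon$, so the algorithm does not stop earlier.

The last assertion follows because $k$ steps multiply the residuals by $(1-\theta)^k\ge1-k\theta$. □

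**Theorem 2.** *Suppose that $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solution. In exact arithmetic, the algorithm of Figure 1 with the updates (23) does not break down, and it stops after $O(n^{3/2}L^2)$ iterations. All iterates satisfy $\|\nabla\Phi(v)\|=O(1/M)$.*

*Proof.* Let $K$ now be the first index with $\tau_K\ge L$. By (23),

$$M\le K\le M(nL/c_1+M+1)+1.$$

Thus $K=O(n^{3/2}L^2)$. Also $K\le CM^3$; here and below, $C$ does not depend on $C_1$.

By Lemma 2, $1/\kappa$ is $C$-Lipschitz, so $\kappa$ varies by at most a factor 2 within a step. Lemma 3 then gives

$$\sum_{k<K}\delta_k\le2\int_0^{L+1}\kappa\le C\sqrt nL.$$

Put $\epsilon_k=\|z^k-Z_k\|$. Since $z^0=0$, we have $\epsilon_0\le Ce^{-M}$. As long as $\epsilon_k\le1/K$, Lemmas 2 and 9 show that the next iterate is positive and

$$\epsilon_{k+1}\le(1+C\delta_k+C/K)\,\epsilon_k+C\delta_k2^{-M/3}.$$

For $k<K$ and large $C_1$, this implies

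$$\epsilon_{k+1}\le e^{C\sqrt nL}\,2^{-M/3}\le2^{-M/4}\le1/K.$$

By induction, all iterates up to index $K$ are positive and satisfy $\|z^k\|\le C/M$. This bounds $\nabla\Phi(v)=v-v^{-3}$. At index $K$ we have $\nu\le e^{-L}$ and $x^Ts\le2n\zeta^2\nu$, so the stopping test is met. □

## 6. Concluding remarks

For large $C_1$, the proximity in Theorem 2 stays below the threshold $1/4$ of [7]. With the schedule (23), the algorithm of [7] therefore never enters its centering loop. With a constant update chosen from $n$ and $\varepsilon$, Theorem 1 shows that the loop cannot be deleted without losing polynomiality.

The problem in Theorem 1 depends on $\theta$, and we have not optimized the exponent $1/10$. We do not know whether some schedule attains $O(nL)$ iterations with this direction and no centering steps.
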